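# Pooling Router Memory without Tags: Exactly Uniform Samples and Sharp Variance Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Routers with only local information can cover more flows by logging different ones. The collector then cannot tell how likely a logged flow was to be logged, because it does not know the flow's path. The usual remedy is a shared hash, under which a path is no better than its best router. We show how to have both coverage and valid statistics, and we determine the cost.

We assume ideal hash functions and paths with at most $\ell$ sampling points. Let $U$ be the sum of the sampling rates on a path. Suppose the routers are told one number $\theta\le1$ such that $U\ge\theta$ on every path. Then, with no increase in expected load, the collector can obtain a sample that contains each flow independently with probability *exactly* $\theta/10$. If the routers are not told $\theta$, the best rate for hash-based sampling is $\Theta(\theta/\log\ell)$ in the worst case. For estimation, we give unbiased weights with variance at most $(6/\pi^2+o(1))\ln\ell/\min(1,U)$ on every path. The constant $6/\pi^2$ is optimal in the worst case, over all hash-based sampling schemes and all estimators of the flow count, biased or not. Finally, a variant with fixed-size tables of at least 20 entries achieves variance $O(\log\ell)/U$ with no knowledge of routes or traffic.

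## 1. INTRODUCTION

A flow passes several routers, and each has memory in which to log it. cSamp [1] pools this memory by tagging packets with their Origin-Destination (OD) pair. Sekar, Gupta, Reiter and Zhang [2] asked whether its benefits survive without tags. Their system, cSamp-T, recovers much of the flow coverage.

Many applications need more than coverage. To count flows, estimate a size distribution or find superspreaders, one needs a uniform sample or weights that undo the sampling. Without tags, the probability of logging a flow depends on a path that the collector cannot see.

Routing-oblivious systems such as AROMA [3] avoid this problem by giving all routers the same hash. The routers on a path then log nested subsets of its flows. Even estimators that use every stored record [4] work at the *maximum* of the sampling rates on the path, whereas the memory available corresponds to their *sum*. On a path with $\ell$ sampling points, the two can differ by a factor of $\ell$.

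In this paper we obtain valid statistics at the sum of the rates, up to factors that we show to be of optimal order. We assume ideal hashing and, as in [2], we bound expected load unless stated otherwise. Our lower bounds cover every scheme in which the decision to log a flow is a function of its hash.

Our first result concerns uniform samples. Given a lower bound $\theta\le1$ on the sum of the rates along every path, the network can exactly emulate one router that sees all traffic and samples at rate $\theta/10$ (Theorem 4.1). The collector needs no routing information. No scheme can exceed the smallest path sum. If the routers must act without knowing $\theta$, a loss of $\Theta(\log\ell)$ is sufficient and, in the worst case, necessary (Theorems 5.1 and 3.2).

Our second result concerns estimation. If records were labelled with their paths, a flow whose path has total rate $U\le 1$ could be given an unbiased weight of variance at most $1/U$. We show that the worst-case cost of missing labels is a factor of
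$$\Big(\frac{6}{\pi^2}+o(1)\Big)\ln\ell .$$
The upper bound holds for arbitrary rates and for all paths at once (Theorem 4.4). The lower bound holds even for biased estimators of the flow count (Theorem 3.1).

The router algorithm behind the second result is simple: rank each flow by the *product* of a shared hash and a private hash. Keeping the lowest ranks in a table of at least 20 entries gives variance of the same order, with a hard memory limit and no traffic matrix (Theorem 5.2).

## 2. BACKGROUND AND MOTIVATION

### 2.1 Overview of cSamp-T

A cSamp-T router classifies each packet by a *SamplingSpec*, or spec, such as the triple of previous hop, current router and next hop. A controller gives each spec a set of hash values to log. The coverage of a path is the measure of the union of these sets along it. The authors of [2] give a constant-factor approximation for total coverage. For minimum coverage, they give an algorithm that exceeds the memory budgets by a logarithmic factor.

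### 2.2 Two uses of a tag

Tags let a router treat two OD-pairs differently even when they share a spec. We call this *steering*. Tags also tell the collector the probability with which each record was sampled. We call this *inversion*.

The optimization in [2] compensates for the loss of steering and does not address inversion. Its output overrepresents some paths, by factors that a record does not in general reveal.

### 2.3 Motivating question

*Can routers without tags pool their memory and still deliver uniform samples and unbiased estimates?*

## 3. PROBLEM STATEMENT

### 3.1 Problem Formulation

**Specs and paths:** There is a finite set $\mathcal A$ of specs, and spec $a$ has a rate $u_a\in(0,1]$. A flow $f$ traverses a nonempty set $P_f\subseteq\mathcal A$ of at most $\ell$ specs, which we call its path. We take $\ell\ge3$. Specs with no memory are omitted. Write
$$U(P)=\sum_{a\in P}u_a,\qquad \bar U(P)=\min(1,U(P)),\qquad \kappa=6/\pi^2 .$$

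**Schemes:** Hashing the identifier of $f$ gives a seed $\omega_f$ that every router and the collector can compute. Seeds are independent and identically distributed, and the traffic does not depend on them. The supply of identifiers is unlimited; we model them as points of $[0,1]$.

A *scheme* maps a seed to a set $R(\omega)\subseteq\mathcal A$, subject to
$$\Pr[a\in R(\omega)]\le u_a\qquad\text{for all }a. \tag{1}$$
Flow $f$ is logged at the specs in $S_f=R(\omega_f)\cap P_f$. If $S_f\neq\emptyset$, the collector receives the identifier, the record, $\omega_f$ and $S_f$. All specs that log a flow produce the same record. Every cSamp-T configuration is a scheme.

**Measures of Goodness:** A *uniform sample of rate $p$* contains each flow independently with probability exactly $p$.

An *unbiased weight* is a function $w(\omega,S)$ with $w(\omega,\emptyset)=0$ such that $w_f=w(\omega_f,S_f)$ has mean 1 whatever the path of $f$. For any value $c_f$ computed from the record, $\sum_f c_fw_f$ is then an unbiased estimate of $\sum_f c_f$. Its variance is $\sum_f c_f^2\operatorname{Var}w_f$.

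**Benchmark:** By (1), a flow on $P$ is logged with probability at most $\bar U(P)$. Hence no uniform sample has rate above $\min_P\bar U(P)$. By Cauchy–Schwarz, every unbiased weight has $\mathbb E w_f^2\ge1/\bar U(P_f)$.

Path labels would make the second bound essentially attainable. If specs log independently, a flow is logged with probability at least $1-e^{-U}$. The inverse-probability weight then has variance at most $1/(e^U-1)\le1/U$.

We therefore define $\Gamma(\ell)$ as the infimum of the numbers $\gamma$ with the following property. For all specs and rates, there are a scheme and an estimator $\hat F$ of the number $F$ of flows such that, for all traffic,
$$\mathbb E(\hat F-F)^2\le\gamma\sum_f \frac1{\bar U(P_f)}. \tag{2}$$

### 3.2 The Standard Schemes Do Not Pool

**Shared hashing:** A flow is logged with probability $\max_{a\in P}u_a$. More generally, pooling fails in the worst case whenever the seed alone decides membership in the final sample. Take $2\ell$ specs of rate $u$, with every $\ell$-subset as a path. For a selected seed, $R$ must meet every path, so $|R|>\ell$. Since $\mathbb E|R|\le2\ell u$, the sample has rate at most $2u$, although $U=\ell u$.

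**Independent hashing:** Coverage is good but estimation is poor, as is known from [5]. Take two specs $a,b$ of rate $u$ and an unbiased weight. Suppressing $\omega$, the quantity
$$w(R\cap\{a\})+w(R\cap\{b\})-w(R\cap\{a,b\})$$
has mean 1 and vanishes outside an event of probability $u^2$. One of its three terms therefore has second moment at least $1/(9u^2)$.

### 3.3 A Logarithmic Loss Is Unavoidable

Our hard instance has $\ell$ specs of equal rate $u\le1/\ell$, and every nonempty subset is a path. It can be realized with 3-tuple specs. Chain $\ell$ two-way branches, each with one monitoring router on one arm, and give all other routers no memory. Each route may have its own origin and destination.

**THEOREM 3.1.** *On this instance, any scheme and estimator satisfying (2) have $\gamma\ge\kappa\ln\ell-O(\ln\ln\ell)$.*

**THEOREM 3.2.** *Fix a scheme on this instance. There is a $\theta\in[u,\ell u/2]$ such that any collector that keeps all flows with $U(P)\ge\theta$ with a common probability $p$ has $p\le8\theta/\lfloor\log_2\ell\rfloor$.*

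Appendix A proves both theorems.

## 4. POISSON CLOCKS AND ALGORITHMS

### 4.1 Poisson Clocks

From the seed we derive an independent unit-rate Poisson process for each spec $a$. Its points are $E_{a,1}<E_{a,2}<\cdots$, and $\Pi_a(z)$ counts those in $[0,z]$.

Suppose that each spec logs the flow when it has a point in a window of length proportional to $u_a$. The collector can then count the points in all the windows along the path, because specs that did not report have none. This count depends on the path only through $U(P)$. Both of our schemes use a shared random variable to choose the scale of the windows.

### 4.2 Exactly Uniform Samples

**THEOREM 4.1.** *For every $\theta\in(0,1]$ there are a scheme and a collector that produce a uniform sample of rate $\theta/10$ from the flows with $U(P)\ge\theta$. Other flows are kept with probability at most $\theta/10$. Spec $a$ needs only $u_a$ and $\theta$, and the collector needs no routing information.*

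The idea is to find a stopping rule that is certain to stop on every Poisson process of rate at least 1. We guess in advance where it stops, and the collector corrects for the guess. The correction uses only the final count, which makes late guesses cheap. This is a form of Bernoulli factory [6, 7] whose number of observations is chosen before any is seen.

Define windows and thresholds
$$\lambda_j=8^{j+1}\quad(j\ge0),\qquad k_0=1,\qquad k_j=(1-2^{-j})\lambda_j\quad(j\ge1).$$
For $n<k_j$ let $W_j(n)=0$. For $n\ge k_j$, let $W_j(n)$ be the probability that $n$ independent uniform points of $[0,\lambda_j]$ put fewer than $k_i$ points in $[0,\lambda_i]$ for every $i<j$. This is a finite sum of multinomial probabilities. Put $M_0=1$, $M_1=(7/8)^{32}$, and
$$M_j=\exp\Big(-8(1-2^{-j})-\frac{(4^j-7)^2}{2\cdot8^j}\Big)\qquad(j\ge2).$$

**LEMMA 4.2.** *$W_j(n)\le M_j$ for all $j,n$, and $\sum_j\lambda_jM_j<10$.*

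The proof is in Appendix B. Let $p=\theta/10$. The seed also supplies a level $J$, independent of the clocks, with $\Pr[J=j]=pM_j$. These probabilities sum to less than 1, and otherwise $J=\bot$. Figure 1 gives the algorithm.

```
ROUTER(a, f)
1  if J ≠ ⊥ and Π_a(λ_J u_a / θ) ≥ 1 then log f

COLLECTOR(f, S)          // S is the set of specs that logged f
1  K ← Σ_{a ∈ S} Π_a(λ_J u_a / θ)
2  keep f with probability W_J(K) / M_J
```
**Figure 1: Exactly uniform sampling**

*Proof of Theorem 4.1.* Spec $a$ logs with probability at most $\sum_jpM_j\lambda_ju_a/\theta\le u_a$, so (1) holds.

Fix a path $P$ and let $Z(z)=\sum_{a\in P}\Pi_a(zu_a/\theta)$. This is a Poisson process of rate $U(P)/\theta$. Specs in $P\setminus S$ have no point in their windows, so $K=Z(\lambda_J)$.

Let $J^*$ be the first $j$ with $Z(\lambda_j)\ge k_j$. Given $Z(\lambda_j)=n$, the points of $Z$ in $[0,\lambda_j]$ are independent and uniform, whatever the rate. Thus $W_j(n)=\Pr[J^*=j\mid Z(\lambda_j)=n]$. Since $W_j(0)=0$, the collector's rule also describes unlogged flows. Hence
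$$\Pr[f\text{ is kept}]=\sum_j pM_j\,\frac{\mathbb E\,W_j(Z(\lambda_j))}{M_j}=p\Pr[J^*<\infty].$$

If $U(P)\ge\theta$, then $Z(\lambda_j)$ stochastically dominates a Poisson variable of mean $\lambda_j$. For every $j\ge1$, Chebyshev's inequality gives
$$\Pr[J^*=\infty]\le\Pr[Z(\lambda_j)<k_j]\le4^j/\lambda_j .$$
The right side tends to 0, so the flow is kept with probability exactly $p$. Different flows use independent randomness. ∎

**Maximizing minimum coverage:** Suppose a controller knows the routes and the traffic, as in [2]. It can maximize $\theta\le1$ by linear programming, subject to the router loads and to $U(P)\ge\theta$ for every route. The optimum bounds the minimum coverage of every scheme. Theorem 4.1 comes within a factor 10 of it, with exactly equal coverage and no added memory. The hardness result of [2] does not apply, since it concerns a fixed discretization of the hash range.

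EXAMPLE: Let $N$ routers with $L$ entries each carry $F\ge NL$ flows. Suppose every path has at least $m$ routers and no router carries more than $bmF/N$ flows. Then $\theta=NL/(bF)$ is feasible, and the sample has expected size $NL/(10b)$. Even cSamp cannot log more than $NL$ flows. On a perfectly balanced network ($b=1$), a shared hash logs $NL/m$.

### 4.3 Unbiased Weights without $\theta$

**The product scheme:** Fix $s\in(0,1]$ and let $H=2+\ln(1/s)$. The seed supplies a uniform $x\in(0,1)$, independent of the clocks. Put $y_{a,i}=\max(s,E_{a,i})$ and $y_a=y_{a,1}$. Spec $a$ logs the flow when
$$xy_a<\rho_a,\qquad\text{where }\rho_a=u_a/H .$$
We have $\mathbb E[1/y_a]=(1-e^{-s})/s+\int_s^\infty e^{-z}\,dz/z\le H$. Therefore
$$\Pr[xy_a<\rho]\le H\rho\qquad\text{for all }\rho>0, \tag{3}$$
and (1) holds.

For a path $P$, write $\rho(P)=\sum_{a\in P}\rho_a$. List the numbers $y_{a,i}/\rho_a$, for $a\in P$ and $i\ge1$, as $\tau_1\le\tau_2\le\cdots$. List the numbers $E_{a,i}/\rho_a$ as $\sigma_1<\sigma_2<\cdots$. The collector sees every $\tau_k<1/x$, since the spec that owns such a point has logged the flow. It can therefore evaluate $Y(\tau_k)$ for every $k$, where
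$$Y(z)=\max(1,z)\,\mathbf 1[xz<1].$$
This is inverse-probability weighting under a random truncation, as in [8].

**LEMMA 4.3.** *For $0\le z\le z'$,*
$$\mathbb E_xY(z)=1,\qquad \operatorname{Var}_xY(z)\le z,\qquad \mathbb E_x\big(Y(z')-Y(z)\big)^2\le z'-z .$$
*For any positive thresholds $\rho_a$, we have $\sigma_k\le\tau_k$, $\ \mathbb E\sigma_k=k/\rho(P)$, and $\mathbb E\tau_k\le(k+s\ell)/\rho(P)$.*

*Proof.* We have $\Pr[xz<1]=1/\max(1,z)$. This gives $\mathbb E_xY(z)=1$ and $\mathbb E_x[Y(z)Y(z')]=\max(1,z)$, and the first three claims follow.

The $\sigma_k$ form a Poisson process of rate $\rho(P)$, and $y_{a,i}\ge E_{a,i}$ gives $\sigma_k\le\tau_k$. Let $h(z)=z\,\mathbf 1[z\ge s]$. The number of $\tau_k$ in $[0,z]$ is Poisson with mean
$$\sum_{a\in P}h(\rho_az)\ \ge\ \rho(P)z-s\ell . \tag{4}$$
Hence $\tau_k$ is stochastically at most $\sigma_k+s\ell/\rho(P)$. ∎

With $s=1/\ell$, the weight $Y(\tau_1)$ is nonnegative and unbiased, and its variance is at most $2(2+\ln\ell)/U(P)$. Using all the visible points gives the optimal constant.

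**THEOREM 4.4.** *Let $s=1/(\ell\ln\ell)$, so that $H=\ln\ell+\ln\ln\ell+2$. For arbitrary rates, the product scheme has a real-valued unbiased weight such that, on every path $P$ with at most $\ell$ specs,*
$$\mathbb E w_f^2\le\frac{(\sqrt{\kappa H}+6)^2}{\bar U(P)} .$$
*Neither the specs nor the collector need routing information.*

Appendix B gives the weight and the proof. Taking $\hat F=\sum_fw_f$ and applying Theorem 3.1, we obtain the cost of missing labels.

**COROLLARY 4.5.** $\ \Gamma(\ell)=\dfrac{6}{\pi^2}\ln\ell+O(\sqrt{\ln\ell})$.

## 5. EXTENSIONS

Throughout this section, $s=1/\ell$ and $H=2+\ln\ell$.

### 5.1 Choosing $\theta$ after the Measurement

**THEOREM 5.1.** *Given the logs of the product scheme and any $\theta\in(0,1]$, the collector can extract a uniform sample of rate $\theta/(20H)$ from the flows with $U(P)\ge\theta$.*

*Proof.* Let $\theta'=\theta/2$, and ignore specs with $u_a<\theta'/\ell$. A path with $U(P)\ge\theta$ retains total rate at least $\theta'$.

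Let $p=\theta'/(10H)$ and $x_j=p\sum_{i\ge j}M_i$. Declare $J=j$ when $x_{j+1}\le x<x_j$, and $J=\bot$ when $x\ge x_0$. Lemma 4.2 gives $x_j\le\theta'/(H\lambda_j)<1$, so $\Pr[J=j]=pM_j$.

Suppose $J=j$ and a retained spec has $\Pi_a(\lambda_ju_a/\theta')\ge1$. Since $s\le u_a/\theta'$, we get $y_a\le\lambda_ju_a/\theta'$. Then $xy_a<u_a/H$, so $a$ has logged the flow. The collector can therefore compute the count $K$ of Figure 1 over the retained specs, with $\theta'$ in place of $\theta$. The proof of Theorem 4.1 shows that it keeps the flow with probability exactly $p$. ∎

By Theorem 3.2, this rate is optimal up to a constant in the worst case.

### 5.2 Fixed Tables and Unknown Traffic

Now let spec $a$ have a table of $L_a$ entries. It sees $t_a$ distinct flows, a number that it does not know. For the analysis only, put $u_a=\min(1,L_a/t_a)$.

**Router algorithm:** The rank of flow $f$ at $a$ is $x_fy_{a,f}$, where the subscript $f$ indicates the seed used. The spec stores the $L_a$ flows of lowest rank and the value $r_a^*$ of the next lowest rank. A flow in the final table has been there since its first packet, so its counters are exact.

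**Collector algorithm:** Let $\Phi$ be the distribution function of a rank. Set $\rho_a^*=\Phi(r_a^*)/H$, or $\rho^*_a=1/H$ if the table never overflowed. Let $Y_f$ denote $Y$ with $x=x_f$. Give a stored flow the weight
$$w_f=Y_f\Big(\min_{a\text{ stores }f}\ y_{a,f}/\rho_a^*\Big),$$
and give other flows weight 0.

**THEOREM 5.2.** *Suppose every $L_a\ge20$. For all traffic whose paths have at most $\ell$ specs, $\mathbb Ew_f=1$ for every flow. For all real values $c_f$,*
$$\operatorname{Var}\sum_fc_fw_f\le10(2+\ln\ell)\sum_f\frac{c_f^2}{U(P_f)} .$$

Flows compete for entries, so their weights are dependent. Appendix B bounds the covariances.

## 6. DISCUSSION

**Steering:** Our benchmark is sampling at the same per-spec rates. We restore inversion, but we do not restore steering. On unbalanced networks, cSamp can still do much better than any scheme in our model.

**Constants:** The gains grow with path length. Theorem 4.1 improves on a shared hash only when the sum of the rates is more than ten times their maximum. The factor 10 is not optimized, and its best value is open. We report no experiments.

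**Scope of the lower bounds:** Theorems 3.1 and 3.2 use exponentially many routes. They do not cover sketches that mix several records, or logging rules that depend on other flows, such as that of §5.2.

## 7. OTHER RELATED WORK

**Network-wide monitoring:** Trajectory sampling [9] and AROMA [3] use a shared hash. AROMA's merged sample is uniform, but no larger than one switch's table. Cooperative flow selection [10] spreads flows across switches to increase coverage. FlowRadar [11] encodes flows in sketches that are decoded jointly, which lies outside our model.

**Samples of overlapping sets:** Shared-seed estimation over a union is studied in [12, 4]. Cohen and Kaplan [5] derive Pareto-optimal estimators for a given sampling scheme, whereas we also optimize the scheme. Cohen [13] combines a per-key hash with exponential variables to serve all frequency caps at logarithmic overhead. That construction is the closest precursor we know of the product scheme. Our unbiasedness argument for fixed tables is the rank conditioning of [14, 4].

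**Counting a union:** Karp, Luby and Madras [15] correct for multiplicity through membership queries. Our collector cannot ask a router about a flow that it has discarded. The communication cost of distinct counting is known in the worst case [16] and in terms of the number of collisions [17]. The bounds in [17] grow with the overlap between sites, while ours improve as a flow meets more sites. The constant $\pi^2/6$ also appears as a Fisher information in single-stream cardinality sketches [18].

## 8. CONCLUSIONS

With ideal hashing, routers without tags can pool their memory and still support valid inference. One shared number suffices for an exactly uniform sample within a constant factor of the best coverage possible at the given rates. Without that number, hash-based sampling loses a logarithmic factor in the worst case. For estimation on all paths at once, the worst-case cost of missing path labels is $(6/\pi^2+o(1))\ln\ell$, and a product of two hashes attains it.

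## 9. REFERENCES

[1] V. Sekar et al. cSamp: A System for Network-Wide Flow Monitoring. In *Proc. of NSDI*, 2008.

[2] V. Sekar, A. Gupta, M. K. Reiter, and H. Zhang. Coordinated Sampling sans Origin-Destination Identifiers: Algorithms, Analysis, and Evaluation. Technical Report CMU-CS-09-104, 2009.

[3] R. Ben Basat, X. Chen, G. Einziger, S. Landau Feibish, D. Raz, and M. Yu. Routing Oblivious Measurement Analytics. arXiv:2005.11542, 2020.

[4] E. Cohen and H. Kaplan. Leveraging Discarded Samples for Tighter Estimation of Multiple-Set Aggregates. In *Proc. of ACM SIGMETRICS*, 2009.

[5] E. Cohen and H. Kaplan. Get the Most out of Your Sample: Optimal Unbiased Estimators using Partial Information. In *Proc. of PODS*, 2011.

[6] M. S. Keane and G. L. O'Brien. A Bernoulli Factory. *ACM Transactions on Modeling and Computer Simulation*, 1994.

[7] Ş. Nacu and Y. Peres. Fast Simulation of New Coins from Old. *Annals of Applied Probability*, 2005.

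[8] C.-H. Rhee and P. W. Glynn. Unbiased Estimation with Square Root Convergence for SDE Models. *Operations Research*, 2015.

[9] N. Duffield and M. Grossglauser. Trajectory Sampling for Direct Traffic Observation. *IEEE/ACM Transactions on Networking*, 2001.

[10] R. Ben Basat, G. Einziger, and B. Tayh. Cooperative Network-wide Flow Selection. In *Proc. of ICNP*, 2020.

[11] Y. Li, R. Miao, C. Kim, and M. Yu. FlowRadar: A Better NetFlow for Data Centers. In *Proc. of NSDI*, 2016.

[12] P. B. Gibbons and S. Tirthapura. Estimating Simple Functions on the Union of Data Streams. In *Proc. of SPAA*, 2001.

[13] E. Cohen. Stream Sampling for Frequency Cap Statistics. In *Proc. of KDD*, 2015.

[14] N. Duffield, C. Lund, and M. Thorup. Priority Sampling for Estimation of Arbitrary Subset Sums. *Journal of the ACM*, 2007.

[15] R. M. Karp, M. Luby, and N. Madras. Monte-Carlo Approximation Algorithms for Enumeration Problems. *Journal of Algorithms*, 1989.

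[16] D. P. Woodruff and Q. Zhang. An Optimal Lower Bound for Distinct Elements in the Message Passing Model. In *Proc. of SODA*, 2014.

[17] I. Diakonikolas, D. M. Kane, J. C. H. Lee, T. Pittas, D. P. Woodruff, and S. Zhou. On Fine-Grained Distinct Element Estimation. arXiv:2506.22608, 2025.

[18] S. Pettie and D. Wang. Information Theoretic Limits of Cardinality Estimation: Fisher Meets Shannon. In *Proc. of STOC*, 2021.

[19] J. L. Hodges and E. L. Lehmann. Some Applications of the Cramér–Rao Inequality. In *Proc. of the Second Berkeley Symposium*, 1951.

## APPENDIX

## A. LOWER BOUNDS

### A.1 Proof of Theorem 3.1

We construct a change in traffic that adds many flows but is hard for every scheme to detect.

**Two measures on paths:** Let $\eta=\sum_{m=1}^\ell1/m$ and $\pi_q(P)=q^{|P|}(1-q)^{\ell-|P|}$. For nonempty $P$, define
$$\mu(P)=(\ell+1)\int_0^1\pi_q(P)\,dq=\binom{\ell}{|P|}^{-1},\qquad \nu(P)=\int_0^{1/\eta}\pi_q(P)\,\frac{dq}q .$$
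Then $\sum_P\mu(P)=\ell$ and $\sum_P\mu(P)/U(P)=\eta/u$. Since $\int_0^1(1-(1-q)^\ell)\,dq/q=\eta$, we also have
$$D:=\sum_P\nu(P)\ge\eta-\ln\eta .$$

**What one seed reveals:** Fix $R$ with $|R|=r$, and $S\subseteq R$ with $|S|=n\ge1$. Let $\mu_R(S)$ and $\nu_R(S)$ be the total measures of the paths with $P\cap R=S$. Then
$$\mu_R(S)=\frac{\ell+1}{(r+1)\binom rn},\qquad
\nu_R(S)=\int_0^{1/\eta}q^{n-1}(1-q)^{r-n}dq\le\frac{\min(1,r/\eta)}{n\binom rn}.$$
For the inequality, note that $n\binom rnq^{n-1}(1-q)^{r-n}$ is the density of the $n$th smallest of $r$ uniform variables. That variable is below $1/\eta$ with probability at most $\min(1,r/\eta)$.

Summing over $S$ gives
$$I(R):=\sum_{\emptyset\ne S\subseteq R}\frac{\nu_R(S)^2}{\mu_R(S)}
\le\frac{(r+1)\min(1,r/\eta)^2}{\ell+1}\sum_{n\ge1}\frac1{n^2}
\le\frac{(1+1/\eta)\,r}{\kappa(\ell+1)} .$$
By (1), $\mathbb E|R|\le\ell u$. Thus every scheme satisfies
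$$\mathbb E\,I(R)\le(1+1/\eta)\,u/\kappa. \tag{5}$$

**Random traffic:** Keep $\ell$ and $u$ fixed and let $t\to\infty$. For $z\in[0,t^{2/3}]$, put an independent Poisson number of flows on each path $P$, with mean $t\mu(P)+z\nu(P)$. Give the flows independent uniform identifiers.

The reports form a Poisson point process. Relative to the law of the identifier and seed, its intensity at $(\omega,S)$ is $t\mu_{R(\omega)}(S)+z\nu_{R(\omega)}(S)$. Its Fisher information about $z$ is therefore
$$\mathbb E\sum_{\emptyset\ne S\subseteq R}\frac{\nu_R(S)^2}{t\mu_R(S)+z\nu_R(S)}\le\frac{\mathbb E\,I(R)}t. \tag{6}$$

**Bounding any estimator:** We handle bias by the method of [19]. Here $\bar U=U$, so averaging (2) over the traffic gives, uniformly in $z$,
$$\mathbb E_z(\hat F-F)^2\le(1+o(1))\,\gamma t\eta/u .$$
Also $\operatorname{Var}_zF=t\ell+zD\le(1+o(1))\,t/u$. By the triangle inequality,
$$\operatorname{Var}_z\hat F\le(1+o(1))\,(t/u)\,(\sqrt{\gamma\eta}+1)^2. \tag{7}$$

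The function $\psi(z)=\mathbb E_z\hat F$ is differentiable. Indeed, $\nu_R/\mu_R$ is bounded. For fixed $t$, the likelihood ratio against $z=0$ and its derivative are therefore at most $C^{n+1}$ in absolute value, where $n$ is the number of reports and $C$ is a constant. This bound and $\hat F$ are both square integrable at $z=0$, so we may differentiate under the expectation.

The bias of $\hat F$ is $O(\sqrt t)$, so $\psi(z)=t\ell+zD+O(\sqrt t)$. By the mean value theorem, some $z\in(0,t^{2/3})$ has $\psi'(z)\ge D-o(1)$.

The Cramér–Rao inequality bounds $\psi'(z)^2$ by $\operatorname{Var}_z\hat F$ times the Fisher information. Combining (5), (6) and (7) and letting $t\to\infty$ gives
$$(\eta-\ln\eta)^2\le(\sqrt{\gamma\eta}+1)^2\,(1+1/\eta)/\kappa .$$
Hence $\gamma\ge\kappa\eta-O(\ln\eta)$. Since $\eta=\ln\ell+O(1)$, the theorem follows. ∎

### A.2 Proof of Theorem 3.2

Let $m$ range over the $\lfloor\log_2\ell\rfloor$ powers of two in $[1,\ell/2]$. For each $m$, take a collector that keeps all flows with $|P|\ge m$ with probability $p_m$. Apply it to traffic consisting of one flow with a fixed identifier. Let $\alpha(S)\in[0,1]$ be its acceptance probability given the seed and the report $S$. Then $\alpha(\emptyset)=0$.

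Choose disjoint $m$-sets $P_1,P_2$ uniformly at random. Then
$$p_m=\mathbb E\big[\alpha(R\cap P_1)+\alpha(R\cap P_2)-\alpha(R\cap(P_1\cup P_2))\big].$$
The bracket is at most 2, and it vanishes unless $R$ meets both sets. Put $q=|R|/\ell$. Given $R$, a union bound over pairs of specs shows that it meets both with probability at most $\min(1,m^2q^2)$. Summing two geometric series,
$$\sum_m\frac{p_m}m\le2\,\mathbb E\sum_m\min(1/m,\,mq^2)\le8\,\mathbb Eq\le8u .$$
It is therefore impossible that every $m$ admits a collector with $p_m>8mu/\lfloor\log_2\ell\rfloor$. Take $\theta=mu$ for an $m$ that admits none. ∎

## B. PERFORMANCE GUARANTEES

### B.1 Proof of Lemma 4.2

For $n\ge k_j$, the function $W_j(n)$ is nonincreasing, so it suffices to consider $n=k_j$. We have $W_0(1)=1$ and $W_1(32)=(7/8)^{32}$.

Let $j\ge2$. The event defining $W_j$ requires no point in $[0,8]$, and at most $k_{j-1}-1$ points in $[0,8^j]$. The first condition has probability at most $e^{-8(1-2^{-j})}$. Given it, the number of points in $[0,8^j]$ is binomial, with a mean $\beta$ satisfying
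$$(1-2^{-j})(8^j-8)\le\beta\le8^j .$$
Thus $\beta-(k_{j-1}-1)\ge4^j-7$. A binomial variable falls at least $d$ below its mean $\beta$ with probability at most $e^{-d^2/(2\beta)}$. This gives $W_j(k_j)\le M_j$.

For $j=0,1,2,3$, the products $\lambda_jM_j$ are at most $8$, $0.90$, $0.68$ and $0.16$. For $j\ge4$ they are at most $8^{j+1}e^{-7-2^{j-1}}$, and these bounds sum to less than $0.02$. The total is below 10. ∎

### B.2 Proof of Theorem 4.4

**The weight:** Let $b_1=2\kappa$, and $b_k=-\kappa/(k^2(k-1))$ for $k\ge2$. From $\frac1{k^2(k-1)}=\frac1{k(k-1)}-\frac1{k^2}$ and telescoping,
$$\sum_kb_k=1,\qquad\sum_k|b_k|=4\kappa-1<2,\qquad\sum_{k\le n}kb_k=\kappa\,\frac{n+1}n. \tag{8}$$
Put $X=\sum_kb_kY(\tau_k)$. By Lemma 4.3, $\|Y(\tau_k)\|_2=O(\sqrt k)$ for a fixed path. Hence the series converges in $L^2$, and $\mathbb EX=1$.

Let $n_a$ be the number of indices $i$ with $xy_{a,i}<\rho_a$. Let $\mathcal G$ be the σ-field generated by $x$ and $(n_a)_{a\in P}$. Define
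$$w=\mathbb E[X\mid\mathcal G].$$
This has mean 1.

The collector can compute $w$ without knowing $P$. The specs with $n_a\ge1$ are exactly those that logged the flow. Given $\mathcal G$, the first $n_a$ points of such a spec are distributed as independent uniform points of $(0,\rho_a/x)$, independently across specs. The variable $X$ is a function of $x$ and these points alone. So $w$ is a finite-dimensional integral determined by the report, and it is 0 for an unlogged flow.

**An idealized weight:** Put $X^\circ=\sum_kb_k\sigma_k\mathbf 1[x\sigma_k<1]$. Lemma 4.3 gives $\|Y(\tau_k)-Y(\sigma_k)\|_2^2\le s\ell/\rho(P)$. Also, $Y(\sigma_k)$ differs from $\sigma_k\mathbf 1[x\sigma_k<1]$ by at most 1. By (8),
$$\|X-X^\circ\|_2\le2+2\sqrt{s\ell/\rho(P)}. \tag{9}$$

Let $\mathcal G^\circ$ be generated by $x$ and the counts $n_a^\circ=\Pi_a(\rho_a/x)$ for $a\in P$. Almost surely $n_a=n_a^\circ\,\mathbf 1[xs<\rho_a]$, so $\mathcal G\subseteq\mathcal G^\circ$.

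Given $\mathcal G^\circ$, the $n=\sum_an_a^\circ$ points $\sigma_k$ below $1/x$ are uniform order statistics on $(0,1/x)$. The $k$th has mean $k/((n+1)x)$. By (8),
$$\mathbb E[X^\circ\mid\mathcal G^\circ]=\frac{\kappa}{nx}\quad\text{if }n\ge1,$$
and it is 0 otherwise. Given $x$, the count $n$ is Poisson with mean $\rho(P)/x$. Substituting $z=1/x$,
$$\big\|\mathbb E[X^\circ\mid\mathcal G^\circ]\big\|_2^2
=\sum_{n\ge1}\frac{\kappa^2}{n^2}\int_1^\infty e^{-\rho(P)z}\frac{(\rho(P)z)^n}{n!}\,dz
\le\frac{\kappa}{\rho(P)}. \tag{10}$$

**Combining the bounds:** Conditional expectation is a contraction in $L^2$, and $\mathcal G\subseteq\mathcal G^\circ$. Thus (9) and (10) give
$$\|w\|_2\le\sqrt{\kappa/\rho(P)}+2+2\sqrt{s\ell/\rho(P)} .$$
Finally, $\rho(P)=U(P)/H$ and $s\ell H=H/\ln\ell\le4$. Therefore $\|w\|_2\le(\sqrt{\kappa H}+6)/\sqrt{\bar U(P)}$. ∎

### B.3 Proof of Theorem 5.2

**Leaving one flow out:** Fix $f$, and write $P=P_f$ and $U=U(P)$. The function $\Phi$ is continuous and strictly increasing on $[0,\infty)$. At a given spec, the values $\Phi(\text{rank})$ are therefore independent uniform variables.

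For $a\in P$, let $B_a$ and $B_a'$ be the $L_a$th and $(L_a+1)$st smallest of these values among flows other than $f$. A value that does not exist is taken to be 1. Put
$$\rho_a=B_a/H,\qquad \tau=\min_{a\in P}y_{a,f}/\rho_a .$$

If $a$ stores $f$, then $\rho_a^*=\rho_a$. If $x_fy_{a,f}<\rho_a$, then (3) gives $\Phi(x_fy_{a,f})<B_a$, so $a$ stores $f$.

When $x_f\tau<1$, the spec attaining $\tau$ thus stores $f$, and the collector's minimum equals $\tau$. Otherwise the weight is 0, since the collector's minimum is never below $\tau$. In both cases $w_f=Y_f(\tau)$. As $\tau$ does not depend on $x_f$, averaging over $x_f$ alone gives $w_f$ mean 1.

**Moments of the thresholds:** If $t_a\le L_a$, then $B_a=B'_a=u_a=1$. Otherwise $B_a\sim\mathrm{Beta}(L_a,t_a-L_a)$ and $B_a'-B_a\sim\mathrm{Beta}(1,t_a-1)$. In either case, for $k\le4$,
$$\mathbb E\Big(\frac{u_a}{B_a}\Big)^k\le\prod_{i=1}^k\frac{L_a}{L_a-i},\qquad \|L_a(B_a'-B_a)\|_2\le\sqrt2\,u_a. \tag{11}$$
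Let $B=\sum_{a\in P}B_a$. Convexity gives $(U/B)^k\le\sum_{a\in P}(u_a/U)(u_a/B_a)^k$, with no independence required. Since $L_a\ge20$,
$$\mathbb EB^{-1}\le\frac{20}{19\,U},\qquad\mathbb EB^{-4}\le\frac{1.72}{U^4}. \tag{12}$$
Applying Lemma 4.3 conditionally on the other flows' seeds,
$$\operatorname{Var}w_f\le\mathbb E\tau\le2H\,\mathbb EB^{-1}\le2.11\,H/U. \tag{13}$$

**Covariances:** For $g\ne f$, let $\rho_a^{(g)}$, $\tau^{(g)}$ and $w_f^{(g)}$ be the quantities above after deleting flow $g$ from the traffic. The weight $w_f^{(g)}$ does not depend on $x_g$. Both $w_g$ and $w_g^{(f)}$ have mean 1 over $x_g$. The same statements hold with $f$ and $g$ exchanged. Expanding the product below therefore gives
$$\operatorname{Cov}(w_f,w_g)=\mathbb E\big[(w_f-w_f^{(g)})(w_g-w_g^{(f)})\big].$$
By the inequality of arithmetic and geometric means,
$$\operatorname{Var}\sum_fc_fw_f\le\sum_fc_f^2\Big(\operatorname{Var}w_f+\sum_{g\ne f}\mathbb E(w_f-w_f^{(g)})^2\Big). \tag{14}$$
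Deleting a flow can only raise thresholds. Lemma 4.3 thus gives $\mathbb E(w_f-w_f^{(g)})^2\le\mathbb E(\tau-\tau^{(g)})$.

**Sensitivity to thresholds:** For fixed thresholds, the mean of $\tau$ is
$$\Psi(\rho)=\int_0^\infty\exp\Big(-\sum_{a\in P}h(\rho_az)\Big)dz .$$
Let $\rho'\ge\rho$ coordinatewise. Since $h(z)=(z-s)_++s\mathbf 1[z\ge s]$,
$$h(\rho'_az)-h(\rho_az)\le(\rho'_a-\rho_a)z+s\,\mathbf 1[s/\rho'_a\le z<s/\rho_a].$$
Use $e^{-A}-e^{-A'}\le e^{-A}(A'-A)$ and (4), with $s\ell=1$. This gives
$$\Psi(\rho)-\Psi(\rho')\le\sum_{a\in P}\Big((\rho'_a-\rho_a)\int_0^\infty ze^{1-\rho(P)z}dz+s\int_{s/\rho'_a}^{s/\rho_a}e^{1-\rho(P)z}dz\Big).$$
The first integral equals $e/\rho(P)^2$. In the second, $e^{1-\rho(P)z}\le4/(e\rho(P)^2z^2)$. Since $e+4/e<4.2$,
$$\Psi(\rho)-\Psi(\rho')\le4.2\sum_{a\in P}\frac{\rho'_a-\rho_a}{\rho(P)^2}. \tag{15}$$

**Summing over deleted flows:** Deleting $g$ changes $B_a$ to $B_a'$ if $g$ is among the $L_a$ lowest other flows at $a$. Otherwise it leaves $B_a$ unchanged. Thus $\sum_{g\ne f}(\rho_a^{(g)}-\rho_a)=L_a(B_a'-B_a)/H$. By (15), Cauchy–Schwarz, (11) and (12),
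$$\sum_{g\ne f}\mathbb E(\tau-\tau^{(g)})
\le4.2\,H\;\mathbb E\,\frac{\sum_{a\in P}L_a(B_a'-B_a)}{B^2}
\le4.2\,H\cdot\sqrt2\,U\cdot\frac{\sqrt{1.72}}{U^2}
\le\frac{7.8\,H}U .$$
Substituting this and (13) into (14) proves the theorem. ∎
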